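\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sel}{\mathbf{Sel}}

\title[Duality for Mean-Restricted Selections]{A Short Proof of Duality for
Mean-Restricted Selections of a Random Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a random interval with integrable endpoints on a non-atomic
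probability space. Beresteanu and Moosavi Ramezanzadeh gave dual formulas for
the extreme values of $\PP(y\in A)$ over selections $y$ with a prescribed mean.
We give a short proof: take near-maximizers of the Lagrangian at two
neighbouring multipliers and paste them together. No convexity theorem,
separation argument or measurable selection theorem is needed. The proof covers
every Borel set $A$ and every interior mean, with a necessary correction to the
integrand of the lower bound. At the two extreme means the formulas can fail,
and we determine exactly when. For closed $A$ and interior means, one passage
to the limit yields a threshold selection that attains the upper bound.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix a non-atomic probability space $(\Omega,\mathcal A,\PP)$ and integrable
random variables $y_L\le y_U$. Write $\Sel(Y)$ for the random variables that
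lie almost surely in $Y=[y_L,y_U]$, and $\Sel(Y\mid\kappa)$ for those among
them with mean $\kappa\in[\E y_L,\E y_U]$. For a Borel set $A\subseteq\R$, the
sharp bounds on the probability that such a selection falls in $A$ are
\[
U(\kappa):=\sup_{y\in\Sel(Y\mid\kappa)}\PP(y\in A),\qquad
L(\kappa):=\inf_{y\in\Sel(Y\mid\kappa)}\PP(y\in A).
\]
The dual characterization of Beresteanu and Moosavi Ramezanzadeh
\cite[Theorem 2.13]{BMR} replaces each of these problems by one in a single
real variable:
\begin{align}
U(\kappa)&=\inf_{\lambda\in\R}
 \Big\{\E\sup_{x\in Y}\big(\1_A(x)+\lambda x\big)-\lambda\kappa\Big\},
 \label{eq:U}\\
L(\kappa)&=\sup_{\lambda\in\R}
 \Big\{\E\inf_{x\in Y}\big(\1_A(x)+\lambda x\big)-\lambda\kappa\Big\}.
 \label{eq:L}
\end{align}
For closed $A$, they add that a threshold rule attains $U(\kappa)$
\cite[Theorem 2.14]{BMR}. We regard these two statements together as the main
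theorem of \cite{BMR}. This note gives an elementary proof for all interior
$\kappa$, and settles the two extreme values of $\kappa$, where the statements
need a qualification.

\subsection{Related Literature}

Multiplier rules for non-convex integral functionals are classical. See Zahl
\cite{Zahl} for one constraint, and Aumann and Perles \cite{AP} and Artstein
\cite{Art} for several. The standard proof, described in \cite{KP,Sag}, has
three ingredients. Lyapunov's theorem on vector measures shows that the
attainable pairs $(\E y,\PP(y\in A))$ form a convex set. A supporting line to
this set gives the multiplier. An interchange theorem, based on measurable
selection, then moves the supremum inside the expectation. Attainment takes a
further argument, usually the closedness of an Aumann integral.

The proof in \cite{BMR} follows this plan. It obtains convexity by randomizing
on $\Omega\times[0,1]$ and identifying that space with $\Omega$. The selections
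of the given $Y$ must live on $\Omega$, so this step needs a justification,
which Lyapunov's theorem supplies. Attainment is derived there from the
one-sided derivatives of the dual function, with separate cases for the sign of
the multiplier.

The ideas we use have other sources. Everett \cite{Ev} observed that a feasible
near-maximizer of a Lagrangian is nearly optimal. Combining two solutions that
have almost equal multipliers and lie on opposite sides of a budget is a device
from approximation algorithms; see Jain and Vazirani \cite{JV}. Splitting a tie
to meet a constraint exactly is familiar from the Neyman--Pearson lemma.
Lemma~\ref{lem:near} is an explicit form of a Castaing representation
\cite{CV}, and our limiting step is the scalar case of Fatou's lemma for
set-valued integrals \cite{Au}.

\subsection{Our Contribution}

Our contribution is the proof; we claim no novelty for the duality principle.
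Convexity of the attainable set requires matching two integrals at once, which
is why Lyapunov's theorem appears. We match only the mean. If two selections
nearly maximize the same Lagrangian \emph{at every $\omega$}, then so does any
selection pasted from them. The objective therefore needs no attention, and the
intermediate value theorem adjusts the mean. We find the two selections by
moving along a grid of multipliers until the mean crosses $\kappa$.

The whole argument consists of Lemmas~\ref{lem:paste} and~\ref{lem:near} and
Theorem~\ref{thm:core}. It uses none of the three ingredients above and does
not differentiate the dual function. We write it for a general payoff $f$,
which takes no extra work. The choice $f=\1_A$ gives the main theorem of
\cite{BMR} (Corollaries~\ref{cor:event} and~\ref{cor:threshold}). Some details
of the printed statements are false. Remark~\ref{rem:corrections} lists each
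change we make and shows that it is forced.

We end with the other two theorems of \cite{BMR}. The one on $r$th moments
follows by a change of variable when the endpoints have finite $r$th moments.
The one on dyadic approximation in $\R^d$ is independent of duality. We prove
its approximation claims under two added conditions, neither of which can be
dropped. The propositions of \cite{BMR} on medians and quantiles are not
treated here.

\subsection{Notation and preliminaries}

Beyond elementary analysis, dominated convergence and Fatou's lemma, the main
proof uses one standard fact: \emph{a non-atomic probability space carries a
random variable $\xi$ that is uniform on $(0,1)$} \cite[Appendix A.3]{FS}.
The space need not be complete. After changes on null sets, we assume that
$y_L\le y_U$ everywhere and that selections lie in $Y$ everywhere. We suppress
$\omega$ and put $w:=y_U-y_L$.

\medskip\noindent\textbf{Payoff and value.}
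Let $f:\R\to\R$ be Borel, and suppose that there is an integrable $W$ with
\begin{equation}\label{eq:env}
|f(x)|\le W\qquad\text{for all }x\in Y.
\end{equation}
For $f=\1_A$ take $W=1$. Define
\[
\Psi(\lambda):=\sup_{x\in Y}\big(f(x)+\lambda x\big),
\]
and let the primal and dual values be
\[
V(\kappa):=\sup_{y\in\Sel(Y\mid\kappa)}\E f(y),\qquad
V^*(\kappa):=\inf_{\lambda\in\R}\big\{\E\Psi(\lambda)-\lambda\kappa\big\}.
\]

\medskip\noindent\textbf{Regret.}
The regret of a point $x\in Y$ at the multiplier $\lambda$ is
\[
R(\lambda,x):=\Psi(\lambda)-f(x)-\lambda x
=\sup_{x'\in Y}\big\{f(x')-f(x)+\lambda(x'-x)\big\}\ \ge\ 0 .
\]
Since $|x'-x|\le w$,
\begin{equation}\label{eq:lip}
R(\lambda,x)\le R(\mu,x)+|\lambda-\mu|\,w .
\end{equation}
The choices $x'=y_U$ and $x'=y_L$ give
\begin{equation}\label{eq:ends}
\lambda(y_U-x)\le R(\lambda,x)+2W,\qquad
-\lambda(x-y_L)\le R(\lambda,x)+2W .
\end{equation}

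\section{Main Results}

\subsection{Auxiliary lemmas}

\begin{lemma}[Pasting]\label{lem:paste}
If $u,v\in\Sel(Y)$ and $\E u\le\kappa\le\E v$, then some
$y\in\Sel(Y\mid\kappa)$ satisfies $y\in\{u,v\}$ everywhere.
\end{lemma}

\begin{proof}
By dominated convergence, the mean of $v\1_{\{\xi\le t\}}+u\1_{\{\xi>t\}}$ is
continuous in $t$. It equals $\E u$ at $t=0$ and $\E v$ at $t=1$.
\end{proof}

\begin{lemma}[Near-maximizers]\label{lem:near}
For every $\lambda\in\R$, $\Psi(\lambda)$ is an integrable random variable.
For every $\eps>0$, some $y\in\Sel(Y)$ satisfies $R(\lambda,y)\le\eps$
everywhere.
\end{lemma}

\begin{proof}
Choose a countable dense subset $\{(d,f(d)):d\in D\}$ of the graph of $f$. Let
$z_1,z_2,\dots$ list the selections $y_L$, $y_U$ and
$\max\{y_L,\min\{d,y_U\}\}$, $d\in D$. At each $\omega$, the points
$(z_n,f(z_n))$ are dense in the graph of $f$ over $Y$: the endpoints are
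listed, and interior points are approximated through $D$. Hence
$\Psi(\lambda)=\sup_n(f(z_n)+\lambda z_n)$ is measurable, and it is integrable
by \eqref{eq:env}. At each $\omega$, let $y$ be the first $z_n$ whose regret is
at most $\eps$.
\end{proof}

\subsection{Duality under a mean restriction}

\begin{theorem}[Duality and attainment]\label{thm:core}
Let $f$ be Borel and satisfy \eqref{eq:env}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V=V^*$ on $(\E y_L,\E y_U)$, and $V$ is concave on $[\E y_L,\E y_U]$.
\item If $f$ is upper semicontinuous, then for every
$\kappa\in[\E y_L,\E y_U]$ the supremum $V(\kappa)$ is attained and equals
$V^*(\kappa)$. For interior $\kappa$, it is attained by a selection $y^\star$
with $R(\lambda^\star,y^\star)=0$ everywhere, for some $\lambda^\star\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Duality.} For $y\in\Sel(Y\mid\kappa)$ and any $\lambda$,
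\begin{equation}\label{eq:gap}
\E f(y)=\E\Psi(\lambda)-\lambda\kappa-\E R(\lambda,y).
\end{equation}
Thus $V\le V^*$ on $[\E y_L,\E y_U]$.

Let $\kappa$ be interior and $\eps>0$. For each $k\in\mathbb Z$, take a
selection $y_k$ with $R(k\eps,y_k)\le\eps$. By \eqref{eq:ends}, $\E y_k$ tends
to $\E y_U$ as $k\to\infty$ and to $\E y_L$ as $k\to-\infty$. So
$\E y_k\le\kappa\le\E y_{k+1}$ for some $k$. Paste $y_k$ and $y_{k+1}$ into
$y\in\Sel(Y\mid\kappa)$ and put $\lambda=k\eps$. Whichever of the two values
$y$ takes, \eqref{eq:lip} gives
\begin{equation}\label{eq:key}
R(\lambda,y)\le\eps(1+w).
\end{equation}
By \eqref{eq:gap}, $V(\kappa)\ge V^*(\kappa)-\eps(1+\E w)$. Hence
$V(\kappa)=V^*(\kappa)$.

The function $V^*$ is an infimum of affine functions, so it is concave. It
dominates $V$, and it agrees with $V$ at every point strictly between two
points of $[\E y_L,\E y_U]$. So $V$ is concave too, which proves (i).

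\medskip\noindent
\emph{Attainment.} Let $f$ be upper semicontinuous and $\kappa$ interior. Take
$\lambda_n$ and $u_n\in\Sel(Y\mid\kappa)$ satisfying \eqref{eq:key} with
$\eps=1/n$. Integrating \eqref{eq:ends} bounds both
$\lambda_n(\E y_U-\kappa)$ and $-\lambda_n(\kappa-\E y_L)$ above by
$\E[1+w+2W]$. We may therefore pass to a subsequence with
$\lambda_n\to\lambda^\star\in\R$. By \eqref{eq:lip},
$R(\lambda^\star,u_n)\to0$ everywhere. Since $R(\lambda^\star,\cdot)$ is
nonnegative and lower semicontinuous on $Y$, it vanishes at the selections
$u:=\liminf u_n$ and $v:=\limsup u_n$. As $y_L\le u_n\le y_U$, Fatou's lemma
gives $\E u\le\kappa\le\E v$. Paste $u$ and $v$ into
$y^\star\in\Sel(Y\mid\kappa)$. Then $R(\lambda^\star,y^\star)=0$, and $y^\star$
is optimal by \eqref{eq:gap}.

\medskip\noindent
\emph{Extreme means.} If $\kappa=\E y_U$, every feasible selection equals $y_U$
almost surely. For $\lambda>0$ we have $R(\lambda,y_U)\le2W$, and only points
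$x'$ within $2W/\lambda$ of $y_U$ can make this regret positive. By upper
semicontinuity and dominated convergence, $\E R(\lambda,y_U)\to0$ as
$\lambda\to\infty$. Now \eqref{eq:gap} gives $V(\kappa)=V^*(\kappa)$. The case
$\kappa=\E y_L$ is symmetric.
\end{proof}

\subsection{Event probabilities}

It remains to write out the case $f=\1_A$. Let $a^-,a^+$ be the infimum and
supremum of $Y\cap A$, and $b^-,b^+$ those of $Y\setminus A$, where
$\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. These are measurable; for
instance, $a^+=\sup\{z_n:z_n\in A\}$ in the notation of Lemma~\ref{lem:near}.
Put $\Delta^+:=y_U-a^+$ and $\Delta^-:=a^--y_L$, with values in $[0,\infty]$.
Because $x\mapsto\lambda x$ is monotone, the integrands in \eqref{eq:U} and
\eqref{eq:L} are, respectively,
\[
\Psi(\lambda)=\begin{cases}
\max\{\lambda y_U,\,1+\lambda a^+\},&\lambda\ge0,\\
\max\{\lambda y_L,\,1+\lambda a^-\},&\lambda<0,
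\end{cases}
\quad
\Phi(\lambda)=\begin{cases}
\min\{1+\lambda y_L,\,\lambda b^-\},&\lambda\ge0,\\
\min\{1+\lambda y_U,\,\lambda b^+\},&\lambda<0.
\end{cases}
\]
An entry that refers to an empty set is omitted.

\begin{corollary}[Dual formulas]\label{cor:event}
Let $A$ be a Borel set.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Formulas \eqref{eq:U} and \eqref{eq:L} hold for
$\E y_L<\kappa<\E y_U$. On $[\E y_L,\E y_U]$, $U$ is concave and $L$ is convex.
\item At $\kappa=\E y_U$, formula \eqref{eq:U} holds if and only if
$\PP(y_U=a^+,\,y_U\notin A)=0$, and \eqref{eq:L} holds if and only if
$\PP(y_U=b^+,\,y_U\in A)=0$. The same is true at $\kappa=\E y_L$ with
$y_L,a^-,b^-$ in place of $y_U,a^+,b^+$.
\end{enumerate}
In particular, \eqref{eq:U} holds on all of $[\E y_L,\E y_U]$ when $A$ is
closed, and \eqref{eq:L} does when $A$ is open.
\end{corollary}

\begin{proof}
Showing the set as a subscript, we have $L_A=1-U_{A^c}$ and
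$\Phi_A(\lambda)=1-\Psi_{A^c}(-\lambda)$. So it suffices to treat $U$. Part (i)
is Theorem~\ref{thm:core}(i). At $\kappa=\E y_U$ we have
$U(\kappa)=\PP(y_U\in A)$, and the dual objective is
$\E\sup_{x\in Y}\{\1_A(x)-\lambda(y_U-x)\}$. This is nonincreasing in $\lambda$
and equals $\E\max\{0,1-\lambda\Delta^+\}$ for $\lambda>0$. Its infimum is
therefore $\PP(y_U=a^+)$. Since $y_U\in A$ implies $y_U=a^+$, the criterion
follows. The other endpoint is symmetric.
\end{proof}

Let $Y_\lambda$ be the set of maximizers of $\1_A(x)+\lambda x$ over $x\in Y$.
Write $(e,a,\Delta)$ for $(y_U,a^+,\Delta^+)$ when $\lambda>0$, and for
$(y_L,a^-,\Delta^-)$ when $\lambda<0$.

\begin{corollary}[Threshold rule]\label{cor:threshold}
Let $A$ be closed. Then $Y_0=Y\cap A$ where this set is nonempty, and $Y_0=Y$
elsewhere. For $\lambda\ne0$,
\[
Y_\lambda=\begin{cases}
\{a\},&|\lambda|\Delta<1,\\
\{a,e\},&|\lambda|\Delta=1,\\
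\{e\},&|\lambda|\Delta>1.
\end{cases}
\]
Each $Y_\lambda$ has nonempty closed values, a measurable graph and a
measurable selection. For $\E y_L<\kappa<\E y_U$, there are
$\lambda^\star\in\R$ and a selection $y^\star$ of $Y_{\lambda^\star}$ with
\[
\E y^\star=\kappa,\qquad \PP(y^\star\in A)=U(\kappa).
\]
At $\kappa=\E y_L$ and $\kappa=\E y_U$, the bound is attained by $y_L$ and
$y_U$, respectively.
\end{corollary}

\begin{proof}
The cases $\lambda=0$ and $Y\cap A=\emptyset$ are immediate. Otherwise
$a\in A$, a maximizer in $A$ must be $a$, and a maximizer outside $A$ must be
$e$. If $\Delta=0$, these points coincide. If $\Delta>0$, then $e\notin A$, and
the value at $a$ minus the value at $e$ is $1-|\lambda|\Delta$. This gives the
display. The graph $\{(\omega,x):x\in Y,\ R(\lambda,x)=0\}$ is measurable, and
the formulas show that $\max Y_\lambda$ is a measurable selection. The rest is
Theorem~\ref{thm:core}(ii), as $\1_A$ is upper semicontinuous.
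\end{proof}

\begin{remark}[Differences from the printed statements]\label{rem:corrections}
The two corollaries contain all assertions of
\cite[Theorems 2.13 and 2.14]{BMR} except the following four, which are false
as printed.
\begin{enumerate}[label=(\alph*)]
\item The text of \cite{BMR} describes $\Phi$ as the pointwise minimum of the
Lagrangian, as in \eqref{eq:L}. The displayed expression, however, is
$\min\{\lambda y_L,1+\lambda a^-\}=\lambda y_L$ for $\lambda\ge0$, and it
likewise reduces to $\lambda y_U$ for $\lambda<0$. That would give $L=0$ for
every $A$, whereas $L=1$ for $A=\R$.
\item The dual formulas are asserted at the extreme means for all Borel $A$.
For $Y=[0,1]$, $A=[0,1)$ and $\kappa=1$, the two sides of \eqref{eq:U} are $0$
and $1$. Taking $A=\{1\}$ refutes \eqref{eq:L}.
\item A finite $\lambda^\star$ is asserted at the extreme means. Take
$Y=[0,\xi]$, $A=\{0\}$ and $\kappa=1/2$. This forces $y^\star=\xi$, yet for
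each real $\lambda$ we have $Y_\lambda=\{0\}$ with positive probability.
\item For $\lambda>0$, the maximizer off the tie set is abbreviated as
$y_U-\min\{\Delta^+,1/\lambda\}$ where $Y$ meets $A$. When
$1<\lambda\Delta^+<\infty$, this differs from the unique maximizer $y_U$. The
abbreviation for $\lambda<0$ has the same defect. The case-by-case description
of $Y_\lambda$ in \cite{BMR} is correct and agrees with ours.
\end{enumerate}
\end{remark}

\subsection{Further extensions: higher moments}

The next statement is \cite[Theorem 2.20]{BMR}. We make explicit the
integrability of $y_L^r$ and $y_U^r$, which is used tacitly there.

\begin{corollary}[Means under a moment restriction]
Let $r$ be a positive odd integer, or let $r>0$ and $y_L\ge0$. Suppose that
$y_L^r$ and $y_U^r$ are integrable and that $\mu\in[\E y_L^r,\E y_U^r]$. Then
$\{\E y:y\in\Sel(Y),\ \E[y^r]=\mu\}$ is the nonempty compact interval with
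endpoints
\[
\sup_{\lambda\in\R}\Big\{\E\inf_{x\in Y}(x+\lambda x^r)-\lambda\mu\Big\}
\quad\text{and}\quad
\inf_{\lambda\in\R}\Big\{\E\sup_{x\in Y}(x+\lambda x^r)-\lambda\mu\Big\}.
\]
\end{corollary}

\begin{proof}
Put $h(z)=\operatorname{sgn}(z)|z|^{1/r}$ and $Z=[y_L^r,y_U^r]$. The feasible
selections are exactly the $h(z)$ with $z\in\Sel(Z\mid\mu)$. Apply
Theorem~\ref{thm:core}(ii) to $Z$, with $f=\pm h$ and $W=|y_L|+|y_U|$. This
gives both formulas, together with a minimizer $z_0$ and a maximizer $z_1$. The
continuous function $t\mapsto\E h((1-t)z_0+tz_1)$ on $[0,1]$ takes every value
in between.
\end{proof}

\subsection{Random convex sets in \texorpdfstring{$\R^d$}{Rd}}

This subsection is independent of the preceding ones. Let $Y$ now be a random
compact convex subset of $\R^d$ with nonempty interior, and suppose that
$\rho:=\sup_{x\in Y}\|x\|$ is integrable. Let $\mathcal R_n$ be the union of
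the closed dyadic cubes of side $2^{-n}$ contained in $Y$. Let $\Gamma_n$ be
the finite set of their vertices, and $\delta_n$ the Hausdorff distance between
the random compact sets $\Gamma_n$ and $Y$.

Given a selection of $\mathcal R_n$, split $\Omega$ according to the first of
these cubes that contains it. On each of the countably many pieces, every
coordinate is a selection of an interval. This is the decomposition behind part
(i) of \cite[Theorem 2.34]{BMR}. Parts (ii) and (iii) hold in the following
form.

\begin{proposition}[Dyadic approximation]
Suppose that for some $N$, $\mathcal R_N\neq\emptyset$ almost surely. Then
$\E\delta_n\to0$, and for each $y\in\Sel(Y)$ and $n\ge N$ there is
$z_n\in\Sel(\mathcal R_n)$ with $\|z_n-y\|\le\delta_n$. If $\kappa\in\R^d$,
$\eps_n\ge\E\delta_n$ for large $n$, and $\varphi:\Sel(Y)\to\R$ is
$L^1$-continuous, then
\[
\sup_{y\in\Sel(Y\mid\kappa)}\varphi(y)\le\liminf_{n\to\infty}\,
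\sup\big\{\varphi(z):z\in\Sel(\mathcal R_n),\ \|\E z-\kappa\|\le\eps_n\big\}.
\]
\end{proposition}

\begin{proof}
The sets $\Gamma_n$ increase. Their union is dense in the interior of $Y$, and
hence in $Y$. So $\delta_n\to0$ by compactness, and $\E\delta_n\to0$ because
$\delta_n\le2\rho$ for $n\ge N$. Let $z_n$ be the point of $\Gamma_n$ nearest
to $y$, with ties broken by a fixed enumeration of $2^{-n}\mathbb Z^d$. If
$\E y=\kappa$, then $\|\E z_n-\kappa\|\le\E\delta_n$ and
$\varphi(z_n)\to\varphi(y)$.
\end{proof}

The statement for infima follows on replacing $\varphi$ by $-\varphi$.

\begin{remark}[The two added conditions]
The conditions on $\mathcal R_N$ and $\eps_n$ do not appear in \cite{BMR}. The
first is needed: for $Y=[0,\xi]$, no $\mathcal R_n$ has a selection. The second
cannot be replaced by non-emptiness of the feasible sets, which is what
\cite{BMR} assumes. Take
\[
\ell(x)=\sqrt2\,x_1+x_2,\quad Y=\{x\in[-1,1]^2:\ell(x)\ge0\},\quad
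\kappa=0,\quad \varphi(y)=\E\|y\|.
\]
The selection $z=0$ is always feasible. The origin is the only dyadic zero of
$\ell$, so for some constant $C_n$ we have $\|x\|\le C_n\ell(x)$ on $\Gamma_n$,
and by convexity on $\mathcal R_n$. Every feasible $z$ thus has
$\varphi(z)\le\sqrt3\,C_n\eps_n$, which tends to $0$ if $\eps_n$ decreases fast
enough. But the selection of $Y$ equal to $\pm\frac12(1,-\sqrt2)$ with equal
probabilities has mean $0$ and $\varphi=\sqrt3/2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Art} Z.~Artstein, On a variational problem,
\emph{J. Math. Anal. Appl.} 45 (1974), 404--415.

\bibitem{Au} R.~J. Aumann, Integrals of set-valued functions,
\emph{J. Math. Anal. Appl.} 12 (1965), 1--12.

\bibitem{AP} R.~J. Aumann and M.~Perles, A variational problem arising in
economics, \emph{J. Math. Anal. Appl.} 11 (1965), 488--503.

\bibitem{BMR} A.~Beresteanu and B.~Moosavi Ramezanzadeh, Bounds for restricted
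selections of random sets, arXiv:2512.04539.

\bibitem{CV} C.~Castaing and M.~Valadier, \emph{Convex Analysis and Measurable
Multifunctions}, Lecture Notes in Mathematics 580, Springer, 1977.

\bibitem{Ev} H.~Everett III, Generalized Lagrange multiplier method for solving
problems of optimum allocation of resources, \emph{Oper. Res.} 11 (1963),
399--417.

\bibitem{FS} H.~F\"ollmer and A.~Schied, \emph{Stochastic Finance: An
Introduction in Discrete Time}, 3rd ed., de Gruyter, 2011.

\bibitem{JV} K.~Jain and V.~V. Vazirani, Approximation algorithms for metric
facility location and $k$-median problems using the primal-dual schema and
Lagrangian relaxation, \emph{J. ACM} 48 (2001), 274--296.

\bibitem{KP} D.~Kalogerias and S.~Pougkakiotis, Strong duality in
risk-constrained nonconvex functional programming, arXiv:2206.11948.

\bibitem{Sag} N.~Sagara, Optimality conditions for nonconvex variational
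problems with integral constraints in Banach spaces, arXiv:1902.09533.

\bibitem{Zahl} S.~Zahl, An allocation problem with applications to operations
research and statistics, \emph{Oper. Res.} 11 (1963), 426--441.

\end{thebibliography}
\end{document}
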